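\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{cond}{Condition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\Mean}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{Minimax Learning and Evaluation of Optimal Treatment Decisions with NP-Dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\cite{shi2016} estimated the value of a sparse linear treatment regime at the root-$n$ rate, with an unspecified baseline and non-polynomially (NP) many covariates, provided that the regime involves $s_\beta=o(n^{1/4})$ variables. The standard regret bounds lead to the same exponent. This leaves open whether $n^{1/4}$ is a limit of the problem or only of the method, and whether penalized regression learns the best possible regime.

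We answer both questions for bounded covariates and responses, with no minimal signal assumption. Under the usual margin condition, and for sparsity up to nearly $\sqrt{n/\log p}$, the minimax regret is of exact order
\[
\min\{(s_\beta\log p/n)^{4/5},\ s_\beta^2\log p/n\}.
\]
The ordinary LASSO can miss this rate by a power of $n$. We attain it by a sequence of convex programs that give extra weight to patients near the estimated decision boundary. The minimax error for the optimal value equals the regret rate plus $n^{-1/2}+s_\alpha\log p/n$, where $s_\alpha$ is the sparsity of the unknown logistic propensity score. Hence the sparsity threshold for root-$n$ inference is $s_\beta\log p\asymp n^{3/8}$ when $\log p=O(n^{1/4})$. We construct confidence intervals below this threshold and show that no root-$n$ estimator exists above it. Matching bounds are obtained for every margin exponent in $(0,1]$.
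\end{abstract}

\section{Introduction}

Personalized medicine uses the characteristics of a patient to choose a treatment. A study of this kind has two statistical goals. One is to learn a treatment regime with small regret, that is, with a mean outcome close to the best achievable. The other is to estimate this best mean outcome, the optimal value, which tells us how much personalization can offer. Both tasks are difficult when the number of covariates $p$ far exceeds the sample size $n$ and the baseline mean of the response cannot be modelled reliably.

Penalized regression is the usual tool. \cite{qian2011} bounded the regret of a regime obtained from the LASSO. \cite{lu2013} proposed a least squares loss that tolerates a wrong baseline model. \cite{shi2016} developed this loss for NP dimensionality and an estimated propensity score, and \cite{shi2018} treated several decision stages. For the optimal value, \cite{shi2016} proved asymptotic normality under minimal signal conditions, a margin condition, and the restrictions $s_\alpha=o(n^{1/3})$ and $s_\beta=o(n^{1/4})$. Here $s_\alpha$ and $s_\beta$ are the numbers of nonzero coefficients in the propensity score and in the treatment contrast.

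The exponent $1/4$ is not peculiar to their argument. General methods of inference for the optimal value, such as those of \cite{luedtke2016} and \cite{shi2020}, need a regime with regret $o(n^{-1/2})$. Regret is usually bounded through the $L_2$ or the $L_\infty$ error of the estimated contrast \citep{audibert2007,qian2011}. For bounded covariates and margin exponent one, these two routes give
\begin{equation}\label{old}
\min\{(s_\beta\log p/n)^{2/3},\ s_\beta^2\log p/n\},
\end{equation}
and both terms reach $n^{-1/2}$ at $s_\beta=n^{1/4}$, up to factors of $\log p$. The exponent $2/3$ is also minimax in sparse logistic classification over worst-case designs \citep{abramovich2019}. A regret of nearly $s_\beta\log p/n$ is available if all linear combinations of the covariates are uniformly sub-Gaussian. That assumption is much stronger than boundedness of each covariate. It excludes, for example, a small group of patients in whom many symptoms occur together.

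In this paper we determine the minimax rates of both problems for bounded covariates with a nondegenerate second moment matrix. The answer is different from both rates above. The exponent $2/3$ in \eqref{old} must be replaced by $4/5$, and the threshold $n^{1/4}$ by $n^{3/8}$. The upper and lower bounds agree up to constants, including the dependence on $\log p$. We also prove that \eqref{old} is the actual worst-case regret of the LASSO with its usual tuning, so that a different estimator is needed.

The upper bound starts from the observation that a LASSO with bounded covariates can be reweighted, at no cost in rate, by any weight $\omega\ge1$ with a bounded second moment. A group of patients of mass $m$ can thus receive weight $m^{-1/2}$. The patients who deserve this weight are those near the unknown decision boundary. We locate them iteratively and prove that the iteration is a contraction. For the lower bound we build a population whose covariates are independent, except near the boundary, where they are tied together in clusters. There, many undetectable coefficients add up to a substantial treatment effect.

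Several ingredients have precedents. Localization near a decision boundary is familiar from active learning \citep{balcan2007,zhang2018}, and weights inverse to an estimated gap are used for exploration in bandit problems \citep{abe1999}. We measure progress by a version of the triangular discrimination, which \cite{foster2021} used to bound regret. Our correction for the estimated propensity score is a weighted form of the method of \cite{wang2024}; see \cite{gu2026} for a related calibration of general learners. The lower bounds use the second moment method for sparse mixtures \citep{ingster2010,cai2017}. The term $s_\alpha\log p/n$ is of a type known from related functionals \citep{cai2017,bradic2019}. The new contributions are the dependence on $s_\beta$, the estimator that attains it, and the construction that shows it to be optimal.

Section 2 describes the model and the estimator. Section 3 gives the regret bounds, and Section 4 treats the optimal value. Section 5 contains the lower bounds and the resulting threshold. Section 6 concludes. All proofs are in the Appendix.

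\section{Method}

We observe $n$ independent copies of $(X,A,Y)$, where $X\in\mathbb{R}^p$ contains the covariates, $A\in\{0,1\}$ is the treatment and $Y$ is the response. The model is
\begin{equation}\label{model}
Y=h_0(X)+A\,\beta_0^TX+e,\qquad \Mean(e|X,A)=0,
\end{equation}
with $h_0$ unspecified. The propensity score is $\pi(x)=\Pr(A=1|X=x)=\pi(x,\alpha_0)$, where $\pi(x,\alpha)=1/\{1+\exp(-\alpha^Tx)\}$. Write $f_0(x)=\beta_0^Tx$ and $\mu(x)=\Mean(Y|X=x)$.

Under consistency and no unmeasured confounding, a regime $d:\mathbb{R}^p\to\{0,1\}$ has value $V(d)=\Mean\{h_0(X)+d(X)f_0(X)\}$. The optimal regime is $d^{\rm opt}=I(f_0>0)$, with value $V_0$. The regret of $d$ is
\[
R(d)=V_0-V(d)=\Mean[|f_0(X)|\,I\{d(X)\ne d^{\rm opt}(X)\}].
\]
Fix constants $\kappa\in(0,1]$, $\phi>0$, $\eta\in(0,1/2)$ and $M>0$. Let $\mathcal{P}$ be the class of distributions that follow this model and satisfy the next condition.

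\begin{cond}\label{condmodel}
\ 
\begin{enumerate}
\item[(a)] $|Y|\le1$, $\|X\|_\infty\le1$ and $\lambda_{\min}\{\Mean(XX^T)\}\ge\phi$.
\item[(b)] $\|\alpha_0\|_0\le s_\alpha$, $\|\beta_0\|_0\le s_\beta$ and $\eta\le\pi(X)\le1-\eta$.
\item[(c)] $\Pr\{|f_0(X)|\le t\}\le Mt^\kappa$ for all $t>0$.
\end{enumerate}
\end{cond}

Part (c) with $\kappa=1$ is the random design form of the margin condition of \cite{shi2016}. Part (a) implies $|\mu|\le1$ and $|f_0|\le2$ almost surely. Put $L=\log p$.

\begin{cond}\label{condsize}
$p\ge n^2$, $s_\alpha\ge1$, $s_\beta\ge2$ and $\max(s_\alpha,s_\beta)^2L\log n\le c_0n$, for a sufficiently small constant $c_0>0$.
\end{cond}

Throughout, $c$, $C$ and $c_0$ are positive constants depending only on $(\kappa,\phi,\eta,M)$, and $n$ exceeds a constant of the same kind. The values of $c$ and $C$ may change from line to line. We write $Pg$ for the mean of $g$ at a new observation, with all estimates held fixed, and $\|\cdot\|_{\max}$ for the largest absolute entry of a matrix. The rates will be expressed through
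\begin{equation}\label{rate}
r_n=\frac{s_\beta L}{n},\qquad
\varepsilon_n=\min\left\{r_n^{2/(4+\kappa)},\ s_\beta\sqrt{L/n}\right\}.
\end{equation}
Since $\sqrt{r_n}\le\varepsilon_n\le1$, we have $1/n\le r_n\le\varepsilon_n^{1+\kappa}$.

We first describe one round of the procedure. Its inputs are a current estimate $f$ of $f_0$, a bandwidth $b\in(0,1]$, and four fresh subsamples of size $N$. Denote the subsample averages by $\PP_0,\dots,\PP_3$. Define the weight $\omega$ by
\begin{equation}\label{weight}
v(x)=\frac{1}{|f(x)|+b},\qquad \nu^2=\PP_0v^2+\frac{L}{Nb^2},\qquad \omega(x)=1+\frac{v(x)}{\nu}.
\end{equation}
Let $\lambda=K\sqrt{L/N}$, where $K$ is a sufficiently large constant, fixed before $c_0$. We estimate the propensity score by
\begin{equation}\label{alpha}
\hat\alpha\in\argmin_\alpha\ \PP_1\left[\omega\{\log(1+e^{\alpha^TX})-A\alpha^TX\}\right]+\lambda\|\alpha\|_1,
\end{equation}
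and set $\hat\pi=\pi(\cdot,\hat\alpha)$ and $w=\hat\pi(1-\hat\pi)$. No model is fitted for $\mu$. As in \cite{wang2024}, each patient $i$ in subsample 3 is instead assigned a number $\hat\Phi_i$ by matching moments:
\begin{equation}\label{Phi}
\hat\Phi\in\argmin_{\Phi\in[-1,1]^N}\ \left\|\PP_3(\omega w\Phi XX^T)-\PP_2(\omega wYXX^T)\right\|_{\max}.
\end{equation}
This linear program does not use the treatments or responses in subsample 3. The output of the round is
\begin{equation}\label{beta}
\tilde\beta\in\argmin_\beta\ \PP_3\left[\omega\{Y-\hat\Phi-(A-\hat\pi)\beta^TX\}^2\right]+\lambda\|\beta\|_1.
\end{equation}
Apart from the weight, the loss in \eqref{beta} is that of \cite{lu2013} and \cite{shi2016}.

The full procedure has $J=\lceil\log_2n\rceil$ rounds and starts from $f^{(0)}=0$. Round $j$ takes $f=f^{(j-1)}$ and
\[
N=N_j=\left\lfloor\frac n{32}\left\{\frac1J+\frac1{(J-j+1)^2}\right\}\right\rfloor,
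\]
and returns $f^{(j)}(x)=\tilde\beta^Tx$. Together the rounds use fewer than $n/2$ observations. Let $\hat\beta$ be the output of the last round, and put $\hat f(x)=\hat\beta^Tx$ and $\hat d=I(\hat f>0)$. The result is a single linear regime, computed from $3J$ convex programs of size polynomial in $n$ and $p$.

\section{Non-asymptotic regret bounds}

\subsection{The reweighted estimator}

\begin{thm}[Regret]\label{thmregret}
Assume Conditions \ref{condmodel} and \ref{condsize}, and let $b\in(0,1]$. With probability at least $1-1/n$,
\begin{enumerate}
\item[(a)] $\|\hat\beta-\beta_0\|_1\le\min(1,Cs_\beta\sqrt{L/n})$ and $P(\hat f-f_0)^2\le Cr_n$;
\item[(b)] $R(\hat d)\le C\min\{b^{1+\kappa}+r_n^2/b^3,\ (s_\beta\sqrt{L/n})^{1+\kappa}\}$.
\end{enumerate}
In particular, the choice $b=r_n^{2/(4+\kappa)}$ gives $\sup_{\mathcal P}\Mean R(\hat d)\le C\varepsilon_n^{1+\kappa}$.
\end{thm}

\begin{remark}
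Part (a) gives the ordinary LASSO rates. Reweighting leaves the overall order of the estimation error unchanged, but moves the error away from the patients whose treatment it could alter. The bounds do not involve $s_\alpha$, although the propensity score is unknown and the baseline is arbitrary.
\end{remark}

\subsection{One weighted round}

The proof of Theorem \ref{thmregret} applies the following result to each round.

\begin{prop}\label{propround}
Assume Condition \ref{condmodel}, and let $f$ be any fixed function. Put $\rho=\sqrt{L/N}$, and suppose that $p\ge16$ and that $\max(s_\alpha,s_\beta)\rho$ is below a sufficiently small constant. With probability at least $1-1/p$, we have $\nu\le C\{(Pv^2)^{1/2}+\rho/b\}$ and
\begin{align}
\|\hat\alpha-\alpha_0\|_1&\le\min(1,Cs_\alpha\rho),&
P[\omega\{(\hat\alpha-\alpha_0)^TX\}^2]&\le Cs_\alpha\rho^2,\label{roundalpha}\\
\|\tilde\beta-\beta_0\|_1&\le\min(1,Cs_\beta\rho),&
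P[\omega\{(\tilde\beta-\beta_0)^TX\}^2]&\le Cs_\beta\rho^2.\label{roundbeta}
\end{align}
The bounds \eqref{roundalpha} also hold if the weight is replaced by $\omega\equiv1$.
\end{prop}

\begin{remark}
The proposition explains the exponent in \eqref{rate}. The patients with $|f_0|\le\varepsilon$ have mass about $m=\varepsilon^\kappa$. Without weights, all of the squared error $r_n$ may fall on them, so that their mean squared error is $r_n/m$. With weight $m^{-1/2}$ it is at most of order $r_n/\sqrt m$. Equating these two quantities with $\varepsilon^2$ gives $\varepsilon=r_n^{1/(2+\kappa)}$ and $\varepsilon=r_n^{2/(4+\kappa)}$, respectively.
\end{remark}

\subsection{The unweighted estimator}

The gain cannot be obtained from a sharper analysis of the usual LASSO, even in a randomized trial with a known conditional mean.

\begin{prop}\label{proplasso}
Assume Condition \ref{condsize}, $\phi\le\kappa/3$ and $M\ge4$. There is a distribution in $\mathcal P$ with $\pi\equiv1/2$ that has the following property. Let $\Phi$ be any fixed function with $|\Phi|\le1$, for instance $\Phi=\mu$. With probability at least $1-1/n$, for every $\lambda\ge C\sqrt{L/n}$, every minimizer $\check\beta$ of
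\[
\frac1n\sum_{i=1}^n\{Y_i-\Phi(X_i)-(A_i-1/2)\beta^TX_i\}^2+\lambda\|\beta\|_1
\]
gives a regime $I(\check\beta^Tx>0)$ with regret at least
$c\min\{r_n^{1/(2+\kappa)},s_\beta\sqrt{L/n}\}^{1+\kappa}$.
\end{prop}

For $\kappa=1$ this lower bound is \eqref{old}. Ignoring factors of $L$, Theorem \ref{thmregret} improves on it by a power of $n$ whenever $s_\beta=n^l$ with $1/6<l<1/2$.

\section{Evaluation of value function}

From now on take $b=r_n^{2/(4+\kappa)}$. Divide the unused observations into four subsamples of size $N=\lfloor n/8\rfloor$, with averages $\PP_1,\dots,\PP_4$. Compute $\hat\pi$ from \eqref{alpha} with $\omega\equiv1$, and let
\[
\hat\Phi\in\argmin_{\Phi\in[-1,1]^N}\left\|\PP_3\{(\hat d-\hat\pi)\Phi X\}-\PP_2\{(\hat d-\hat\pi)YX\}\right\|_\infty.
\]
Define
\[
U=Y+(\hat d-A)\hat f,\qquad
\zeta=\frac{(\hat d-\hat\pi)(A-\hat\pi)}{\hat\pi(1-\hat\pi)}\{Y-\hat\Phi-(A-\hat\pi)\hat f\}.
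\]
The estimators of the optimal value and of the variance are
\[
\hat V=\PP_4U+\PP_3\zeta,\qquad
\hat\sigma^2=\PP_4(U-\PP_4U)^2+\PP_3\zeta^2.
\]
The term $\PP_4U$ has the form of the estimator in \cite{shi2016}. The term $\PP_3\zeta$ removes the first-order effect of the error in $\hat\beta$, so that consistent variable selection is not needed.

\begin{thm}[Optimal value]\label{thmvalue}
Assume Conditions \ref{condmodel} and \ref{condsize}.
\begin{enumerate}
\item[(a)] The projection $\bar V$ of $\hat V$ onto $[-1,1]$ satisfies
\[
\sup_{\mathcal P}\Mean|\bar V-V_0|\le C\left(n^{-1/2}+\frac{s_\alpha L}{n}+\varepsilon_n^{1+\kappa}\right).
\]
\item[(b)] Fix $\sigma_0>0$. If $s_\alpha L/n+\varepsilon_n^{1+\kappa}=o(n^{-1/2})$, then $\sqrt N(\hat V-V_0)/\hat\sigma$ converges in distribution to a standard normal variable, uniformly over the distributions in $\mathcal P$ with $\Mean e^2\ge\sigma_0^2$. Moreover, $\hat\sigma=O_p(1)$ uniformly.
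\end{enumerate}
\end{thm}

\begin{remark}
\cite{shi2016} work with a fixed design, allow unbounded errors, and estimate the average optimal value of the observed patients. Theorem \ref{thmvalue} concerns a random design, bounded data and the population value. It needs no lower bound on the nonzero coefficients and no sparse least false parameter for the baseline.
\end{remark}

\section{Minimax optimality}

In the next theorem the infima range over all estimators, regardless of their computational cost. The regime $\tilde d$ need not be linear.

\begin{thm}[Lower bounds]\label{thmlower}
Let $\phi\le\kappa/3$, $\eta\le1/4$ and $M\ge4$. Assume Condition \ref{condsize}, from which the factor $\log n$ may be omitted. Then
\begin{align}
&\inf_{\tilde d}\sup_{\mathcal P}\Mean R(\tilde d)\ge c\,\varepsilon_n^{1+\kappa},\label{lowregret}\\
&\inf_{\tilde V}\sup_{\mathcal P}\Pr\left\{|\tilde V-V_0|\ge c\left(n^{-1/2}+\frac{s_\alpha L}{n}+\varepsilon_n^{1+\kappa}\right)\right\}\ge\frac14.\label{lowvalue}
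\end{align}
The lower bounds of order $\varepsilon_n^{1+\kappa}$ remain true if the law of $X$ is known, $h_0=0$, and both potential outcomes of every patient are observed.
\end{thm}

Under their common assumptions, Theorems \ref{thmregret}--\ref{thmlower} therefore give
\[
\inf_{\tilde d}\sup_{\mathcal P}\Mean R(\tilde d)\asymp\varepsilon_n^{1+\kappa},\qquad
\inf_{\tilde V}\sup_{\mathcal P}\Mean|\tilde V-V_0|\asymp n^{-1/2}+\frac{s_\alpha\log p}{n}+\varepsilon_n^{1+\kappa}.
\]
We state two consequences for $\kappa=1$, with $\phi$, $\eta$ and $M$ as in Theorem \ref{thmlower}.

\begin{coro}\label{corothreshold}
Let $\kappa=1$, $p\ge n^2$, $\log p=O(n^{1/4})$, $s_\alpha\ge1$ and $s_\beta\ge2$. If
\[
s_\alpha\log p=o(n^{1/2})\quad\text{and}\quad s_\beta\log p=o(n^{3/8}),
\]
then Theorem \ref{thmvalue}(b) yields uniformly asymptotically valid confidence intervals for $V_0$ of length $O_p(n^{-1/2})$. If either $s_\alpha\log p/n^{1/2}\to\infty$ or $s_\beta\log p/n^{3/8}\to\infty$, no estimator of $V_0$ is uniformly root-$n$ consistent over $\mathcal P$.
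\end{coro}

\begin{coro}\label{corobandit}
Let $\kappa=1$ and assume the conditions of Theorem \ref{thmlower}. Suppose that $n$ patients arrive in sequence, and that each treatment may depend on the current covariates and all earlier records. For every allocation strategy, there is a population from $\mathcal P$ with $h_0=0$ on which the expected cumulative regret is at least
\[
c\min\{(s_\beta\log p)^{4/5}n^{1/5},\ s_\beta^2\log p\}.
\]
\end{coro}

\begin{remark}
Upper bounds for sparse contextual bandits with bounded covariates and a margin condition, such as that of \cite{bastani2020}, are quadratic in the sparsity. Corollary \ref{corobandit} shows that under Condition \ref{condmodel} a quadratic dependence is unavoidable once $n\ge s_\beta^6\log p$.
\end{remark}

\begin{remark}
The new exponent does not come from an ill-conditioned design. With $q=1000$ in Appendix \ref{applower}, the eigenvalues of $\Mean(XX^T)$ are bounded above and below, only $O(s_\beta^2)$ covariates are used, and the lower bounds of order $\varepsilon_n^{1+\kappa}$ hold with $L$ replaced by one. The construction does use coefficients too small to be detected individually. It therefore gives no lower bound for a class restricted by a minimal signal condition.
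\end{remark}

\section{Conclusion}

We have found the minimax rates for learning a sparse linear treatment regime and for estimating its value, with bounded covariates, an arbitrary baseline and an unknown sparse logistic propensity score. An estimator can achieve the usual rate for the treatment contrast and still give a regime that is polynomially suboptimal. Reweighting toward the decision boundary removes this loss. Under the usual margin condition it extends root-$n$ inference from sparsity $n^{1/4}$ to $n^{3/8}$, and no method can go further.

Some questions remain. The optimal bandwidth depends on $s_\beta$ and $\kappa$, and we have not studied its selection from the data. Sample splitting affects the constants, and we do not claim that $\hat V$ is efficient. Margin exponents above one and sparsity beyond $\sqrt{n/\log p}$ are outside our results.

\appendix

\section{Proof of Proposition \ref{propround}}

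We begin with a form of the standard LASSO argument \citep[see][Chapter 6]{buhlmann2011}.

\begin{lemma}\label{lemmalasso}
Let $F$ be convex and differentiable, $\|\theta_0\|_0\le s$, and let $\Gamma$ be symmetric with $\lambda_{\min}(\Gamma)\ge\phi$. Suppose that $\|\nabla F(\theta_0)\|_\infty\le\lambda/4$, that $4s\lambda<\gamma\phi$, and that
\begin{equation}\label{curv}
F(\theta_0+\delta)-F(\theta_0)-\delta^T\nabla F(\theta_0)\ge\gamma\delta^T\Gamma\delta-\frac\lambda4\|\delta\|_1
\quad\text{whenever }\|\delta\|_1\le1.
\end{equation}
If $\theta_0+\delta$ minimizes $F+\lambda\|\cdot\|_1$, then $\|\delta\|_1<1$ and
\begin{equation}\label{lassobound}
\gamma\delta^T\Gamma\delta+\lambda\|\delta\|_1\le4s\lambda^2/(\gamma\phi).
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal D$ be the convex set of those $\delta$ for which the penalized objective at $\theta_0+\delta$ is at most its value at $\theta_0$. Let $S$ be the support of $\theta_0$. Since $\|\theta_0\|_1-\|\theta_0+\delta\|_1\le2\|\delta_S\|_1-\|\delta\|_1$, every $\delta\in\mathcal D$ with $\|\delta\|_1\le1$ satisfies
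\[
\gamma\delta^T\Gamma\delta+\frac\lambda2\|\delta\|_1\le2\lambda\|\delta_S\|_1
\le2\lambda\left(\frac{s\,\delta^T\Gamma\delta}{\phi}\right)^{1/2}
\le\frac\gamma2\delta^T\Gamma\delta+\frac{2s\lambda^2}{\gamma\phi}.
\]
This gives \eqref{lassobound}, and hence $\|\delta\|_1<1$. The convex set $\mathcal D$ contains zero and no point of norm one, so it lies in the open unit ball.
\end{proof}

We now prove the proposition in three steps. In this appendix $C$ does not depend on $K$, and $C_K$ denotes a constant that may. We may assume $\rho\le1$.

\medskip
\textit{Step 1: the weights.} For a fixed function $W$ with values in $[0,1]$, Bernstein's inequality gives
\begin{equation}\label{bern1}
|\PP_lW-PW|\le PW/2+C\rho^2
\end{equation}
with probability at least $1-2p^{-4}$. Apply this to $W=b^2v^2$ with $l=0$. Since $b^2\nu^2=\PP_0W+\rho^2$, we obtain
\[
Pv^2\le C\nu^2,\qquad \nu^2\le C(Pv^2+\rho^2/b^2).
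\]
This proves the bound on $\nu$, and shows that $P\omega^2\le C$. Also $v\le1/b$ and $\nu\ge\rho/b$, so $1\le\omega\le2/\rho$.

Condition on subsample 0. For any fixed $g$ with $|g|\le1$ and $l\in\{1,2,3\}$, Bernstein's inequality now gives
\begin{equation}\label{bern2}
|(\PP_l-P)(\omega g)|\le C\left(\sqrt{\frac LN}+\frac{L}{\rho N}\right)\le C\rho
\end{equation}
with probability at least $1-2p^{-4}$. Applying \eqref{bern1} to $\rho^2\omega^2/4$ gives $\PP_3\omega^2\le C$. Let $\Gamma=P(\omega XX^T)$. Since $\omega\ge1$, we have $\lambda_{\min}(\Gamma)\ge\phi$. By \eqref{bern2} for the functions $X_jX_k$,
\begin{equation}\label{gram}
|\PP_l\{\omega(\delta^TX)^2\}-\delta^T\Gamma\delta|\le C\rho\|\delta\|_1^2
\quad\text{for all }\delta\text{ and }l=1,3.
\end{equation}

\textit{Step 2: the propensity score.} The gradient of the loss in \eqref{alpha} at $\alpha_0$ is $\PP_1\{\omega(\pi-A)X\}$. By \eqref{bern2}, its entries are at most $C\rho$ in absolute value. A change of at most one in the logit changes each of $\pi$, $1-\pi$ and $\pi(1-\pi)$ by a factor of at most $\exp(1)<3$. Thus, for $\|\delta\|_1\le1$, the left-hand side of \eqref{curv} is at least $(\eta/12)\PP_1\{\omega(\delta^TX)^2\}$.

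By \eqref{gram}, Lemma \ref{lemmalasso} applies with $\gamma=\eta^2/9\le\eta/12$, if $K$ is large and then $s_\alpha\rho$ is small. This proves \eqref{roundalpha}. The same argument works for $\omega\equiv1$.

Put $\Delta(x)=(\alpha_0-\hat\alpha)^Tx$. We now have, almost surely in $X$,
\begin{equation}\label{taylor}
|\Delta|\le1,\qquad \frac\eta3\le\hat\pi\le1-\frac\eta3,\qquad
|\pi-\hat\pi|\le|\Delta|,\qquad|\pi-\hat\pi-w\Delta|\le\Delta^2.
\end{equation}
If $s_\alpha\rho$ is small enough, then $P(\omega\Delta^2)\le C_Ks_\alpha\rho^2\le\rho$. Hence \eqref{gram} gives $\PP_3(\omega\Delta^2)\le C\rho$.

\medskip
\textit{Step 3: the contrast.} Given subsamples 0 and 1, the matrices $\PP_3(\omega w\mu XX^T)$ and $\PP_2(\omega wYXX^T)$ have the same mean. By \eqref{bern2}, the objective in \eqref{Phi} is at most $C\rho$ at the feasible point $\Phi_i=\mu(X_i)$. The triangle inequality gives
\begin{equation}\label{balance}
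\|\PP_3\{\omega w(\mu-\hat\Phi)XX^T\}\|_{\max}\le C\rho.
\end{equation}

The gradient of the loss in \eqref{beta} at $\beta_0$ is $-2\PP_3(\omega\xi X)$, where
\[
\xi=(A-\hat\pi)\{Y-\hat\Phi-(A-\hat\pi)f_0\},\qquad|\xi|\le4.
\]
Condition on subsamples 0, 1 and 2 and on the covariates in subsample 3. The $\xi_i$ are then independent. Since $Y=\mu+(A-\pi)f_0+e$, their conditional means are
\begin{equation}\label{xibar}
\bar\xi=(\pi-\hat\pi)(\mu-\hat\Phi)-(\pi-\hat\pi)^2f_0=w\Delta(\mu-\hat\Phi)+O(\Delta^2),
\end{equation}
where the remainder is at most $4\Delta^2$ in absolute value by \eqref{taylor}. It follows from \eqref{balance} that
\[
\|\PP_3(\omega\bar\xi X)\|_\infty\le C\rho\|\hat\alpha-\alpha_0\|_1+4\PP_3(\omega\Delta^2)\le C\rho.
\]
By Hoeffding's inequality, each entry of $\PP_3\{\omega(\xi-\bar\xi)X\}$ is at most $C\rho(\PP_3\omega^2)^{1/2}\le C\rho$ in absolute value, with conditional probability at least $1-2p^{-4}$. So the gradient condition of Lemma \ref{lemmalasso} holds for large $K$.

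For this loss, the left-hand side of \eqref{curv} is
\[
\PP_3\{\omega(A-\hat\pi)^2(\delta^TX)^2\}\ge\frac{\eta^2}9\PP_3\{\omega(\delta^TX)^2\}.
\]
Thus \eqref{curv} follows from \eqref{gram}, and Lemma \ref{lemmalasso} gives \eqref{roundbeta}.

We have used at most $8p^2$ concentration inequalities, each failing with probability at most $2p^{-4}$. The total failure probability is at most $16p^{-2}\le1/p$. \qed

\section{Proof of Theorem \ref{thmregret}}

For real $x$ and $z$, define
\[
\psi(x,z)=\frac{(x-z)^2}{|x|+|z|+b}.
\]
In the next lemma, $z$ stands for the true contrast, $x$ for the current estimate and $y$ for the next one.

\begin{lemma}\label{lemmapsi}
For all real $x$, $y$ and $z$,
\begin{align}
\psi(y,z)&\le\frac{9(y-z)^2}{|x|+b}+\frac14\psi(x,z),\label{psi1}\\
\frac1{(|x|+b)^2}&\le\frac4{(|z|+b)^2}+\frac{3\psi(x,z)}{b^3},\label{psi2}\\
|z|\,I\{I(x>0)\ne I(z>0)\}&\le b\,I(|z|\le b)+2\psi(x,z).\label{psi3}
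\end{align}
\end{lemma}

\begin{proof}
Let $u=|y|+|z|+b$. If $|x|\le8u$, then $|x|+b\le9u$, and the first term in \eqref{psi1} suffices. Otherwise $|z|+b<|x|/8$, so that
\[
\psi(x,z)\ge\frac{(7|x|/8)^2}{9|x|/8}\ge\frac{|x|}2,\qquad\psi(y,z)\le u\le\frac{|x|}8.
\]
This proves \eqref{psi1}.

If $|z|\le2|x|+b$, the first term in \eqref{psi2} suffices. Otherwise $t=|z|-|x|$ exceeds $|x|+b$. Then $|x|+|z|+b\le3t$ and $\psi(x,z)\ge t/3\ge b/3$, so the second term is at least $b^{-2}$.

For \eqref{psi3}, suppose that the indicators differ and $|z|>b$. Then $|x-z|=|x|+|z|>b$, and hence $\psi(x,z)\ge|z|/2$.
\end{proof}

\textit{Step 1: all rounds succeed.} For large $n$,
\[
N_j\ge\frac n{64}\max\left\{\frac1J,\frac1{(J-j+1)^2}\right\}.
\]
Condition \ref{condsize} thus allows us to apply Proposition \ref{propround} to each round, conditionally on the earlier ones. With probability at least $1-J/p\ge1-1/n$, its conclusions hold in all rounds. We work on this event. Since $N_J\ge n/64$ and $\omega\ge1$, part (a) follows from \eqref{roundbeta}.

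If $\hat d(x)\ne d^{\rm opt}(x)$, then $|f_0(x)|\le\|\hat\beta-\beta_0\|_1$. The margin condition gives $R(\hat d)\le M\|\hat\beta-\beta_0\|_1^{1+\kappa}$, which proves the second bound in (b).

\medskip
\textit{Step 2: contraction.} Let $\Psi_j=P\psi(f^{(j)},f_0)$ and $t_j=s_\beta L/N_j$. Let $v_j$ and $\nu_j$ be the quantities \eqref{weight} in round $j$. By the margin condition,
\[
P(|f_0|+b)^{-2}=\int_0^\infty\frac{2\Pr(|f_0|\le t)}{(t+b)^3}\,dt
\le2M\int_0^\infty(t+b)^{\kappa-3}dt\le2Mb^{\kappa-2}.
\]
Therefore \eqref{psi2} gives $Pv_j^2\le8Mb^{\kappa-2}+3\Psi_{j-1}/b^3$, and Proposition \ref{propround} gives
\[
\nu_j\le C\left\{b^{\kappa/2-1}+(\Psi_{j-1}/b^3)^{1/2}+t_j^{1/2}/b\right\}.
\]
Since $v_j\le\nu_j\omega$, inequalities \eqref{psi1} and \eqref{roundbeta} yield
\[
\Psi_j\le\frac14\Psi_{j-1}+9P\{v_j(f^{(j)}-f_0)^2\}\le\frac14\Psi_{j-1}+Ct_j\nu_j.
\]
The three terms in $Ct_j\nu_j$ are bounded by the weighted arithmetic--geometric mean inequality:
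\begin{align*}
t_jb^{\kappa/2-1}&\le b^{1+\kappa}+t_j^2/b^3,\\
Ct_j(\Psi_{j-1}/b^3)^{1/2}&\le\Psi_{j-1}/4+C^2t_j^2/b^3,\\
t_j^{3/2}/b&=(t_j^2/b^3)^{3/4}(b^5)^{1/4}\le t_j^2/b^3+b^{1+\kappa}.
\end{align*}
Put $B=b^{1+\kappa}+r_n^2/b^3$. As $t_j\le64(J-j+1)^2r_n$, we arrive at
\[
\Psi_j\le\frac12\Psi_{j-1}+C(J-j+1)^4B.
\]

\textit{Step 3: the regret.} We have $\Psi_0\le P|f_0|\le2$. Also $B\ge r_n^{2(1+\kappa)/(4+\kappa)}\ge1/n$ for every $b$. Iterating the last inequality gives
\[
\Psi_J\le2^{1-J}+CB\sum_{i\ge1}i^42^{1-i}\le CB.
\]
By \eqref{psi3}, $R(\hat d)\le Mb^{1+\kappa}+2\Psi_J\le CB$. This proves (b). The exceptional event contributes at most $2/n\le2\varepsilon_n^{1+\kappa}$ to the expected regret, and the last assertion follows. \qed

\section{Proof of Theorem \ref{thmvalue}}

\textit{Step 1: an expansion.} Let $\Delta(x)=(\alpha_0-\hat\alpha)^Tx$ for the estimator $\hat\alpha$ of Section 4. Let $\mathcal E_1$ be the event on which the conclusions of Theorem \ref{thmregret} hold and \eqref{roundalpha} holds with $\omega\equiv1$. It is independent of subsamples 2, 3 and 4. On $\mathcal E_1$ we have \eqref{taylor} and $|\hat f|\le3$, so $|U|$ and $|\zeta|$ are at most $C$.

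As in \eqref{balance}, Hoeffding's inequality and the feasibility of $\Phi_i=\mu(X_i)$ show that
\begin{equation}\label{balance2}
\|\PP_3\{(\hat d-\hat\pi)(\mu-\hat\Phi)X\}\|_\infty\le C\sqrt{L/n}
\end{equation}
with probability at least $1-1/p$. Let $\mathcal E$ be the intersection of this event with $\mathcal E_1$. Then $\Pr(\mathcal E^c)\le2/n$.

Let $\mathcal F$ be generated by all the data except subsample 4 and the treatments and responses in subsample 3. Then $\mathcal E\in\mathcal F$. Put $\bar U=\Mean(U|\mathcal F)$ and $\bar\zeta_i=\Mean(\zeta_i|\mathcal F)$. With $w$ and $\xi$ defined as before,
\[
\zeta=\frac{\hat d-\hat\pi}{w}\{\xi+(A-\hat\pi)^2(f_0-\hat f)\},\qquad
\Mean\{(A-\hat\pi)^2|\mathcal F\}=w+(\pi-\hat\pi)(1-2\hat\pi).
\]
Write $g=(\hat d-\pi)(f_0-\hat f)$ and $H=\Delta^2+(\hat f-f_0)^2$. On $\mathcal E$, it follows from \eqref{taylor} and \eqref{xibar} that
\begin{equation}\label{zetabar}
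|\bar\zeta-g-(\hat d-\hat\pi)(\mu-\hat\Phi)\Delta|\le CH.
\end{equation}
Moreover, $V(\hat d)=PY+P\{(\hat d-\pi)f_0\}=\bar U+Pg$. Consequently,
\[
\hat V-V_0=S_n+D_n,\qquad S_n=\PP_4(U-\bar U)+\PP_3(\zeta-\bar\zeta),\qquad
D_n=\PP_3\bar\zeta-Pg-R(\hat d).
\]
By \eqref{balance2} and \eqref{zetabar}, on $\mathcal E$,
\[
|D_n|\le R(\hat d)+|(\PP_3-P)g|+C\sqrt{L/n}\,\|\hat\alpha-\alpha_0\|_1+C\PP_3H.
\]
On $\mathcal E_1$ we have $Pg^2\le Cr_n$ and $PH\le C(s_\alpha L/n+r_n)$. Subsample 3 is independent of $g$, $H$ and $\mathcal E_1$. Since $\sqrt{r_n/n}\le r_n\le\varepsilon_n^{1+\kappa}$, we conclude that
\begin{equation}\label{remainder}
\Mean\{(|D_n|+\PP_3H)I_{\mathcal E}\}\le C(s_\alpha L/n+\varepsilon_n^{1+\kappa}).
\end{equation}

\textit{Step 2: the leading term.} Given $\mathcal F$ and on $\mathcal E$, the variable $NS_n$ is a sum of $2N$ independent, centered and uniformly bounded terms. Hence $\Mean(|S_n|I_{\mathcal E})\le Cn^{-1/2}$. Together with \eqref{remainder} and $|V_0|\le1$, this proves (a).

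The conditional variance of $\sqrt NS_n$ is
\[
\sigma_n^2=\Var(U|\mathcal F)+\frac1N\sum_i\Var(\zeta_i|\mathcal F).
\]
Since $U-e$ is a function of $(X,A)$, we have $\sigma_n^2\ge\Mean e^2\ge\sigma_0^2$. By the Berry--Esseen theorem, on $\mathcal E$ the conditional distribution function of $\sqrt NS_n/\sigma_n$ is within $O(n^{-1/2})$ of the standard normal one. Chebyshev's inequality, applied conditionally, gives
\[
\hat\sigma^2=\sigma_n^2+\PP_3\bar\zeta^2+O_p(n^{-1/2}).
\]
On $\mathcal E$ we have $H\le2$, so \eqref{zetabar} implies $\bar\zeta^2\le CH$. Under the assumption of (b), \eqref{remainder} shows that $\PP_3\bar\zeta^2=o_p(1)$ and $\sqrt ND_n=o_p(1)$. All these bounds are uniform, and $\hat\sigma\le C$ on $\mathcal E$. This proves (b). \qed

\section{Proof of Theorem \ref{thmlower} and its corollaries}\label{applower}

Let $q\ge1000$ be an integer with $\max(s_\alpha,s_\beta)^2q^3<p$, and define $a>0$ by
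\[
a^2=\frac{3\log q}{4n}.
\]
For the theorem we take $q=\lfloor p^{1/8}\rfloor$. This is allowed because $\max(s_\alpha,s_\beta)^2\le n\le p^{1/2}$, and it gives $a^2\asymp L/n$. For any allowed $q$, we have $a\max(s_\alpha,s_\beta)\le\sqrt{c_0}\le1/2$.

In all the constructions, the first covariate is a variable $Z$ with density $\kappa|z|^{\kappa-1}/2$ on $[-1,1]$. Covariates that are not mentioned are independent fair signs. We have $\Mean Z^2=\kappa/(\kappa+2)\ge\kappa/3$. The density is symmetric and nonincreasing in $|z|$, so
\begin{equation}\label{smallball}
\Pr(|Z/2+z|\le t)\le\Pr(|Z|\le2t)\le2t^\kappa\quad\text{for all }z\in\mathbb R\text{ and }t>0.
\end{equation}

\textit{Step 1: the design.} Write $s=s_\beta$, and set
\[
\varepsilon=\min\{(sa^2)^{2/(4+\kappa)},sa\},\qquad
\ell=\min\{s-1,\lfloor\varepsilon^{-\kappa/2}\rfloor\},\qquad
k=\lfloor(s-1)/\ell\rfloor,\qquad \tau=a\ell\sqrt k.
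\]
For our choice of $q$, $\varepsilon\asymp\varepsilon_n$. Since $k\ell\ge s/4$ and $\ell\ge\min(s,\varepsilon^{-\kappa/2})/2$,
\begin{equation}\label{tau}
\tau^2\ge\frac{sa^2}{8}\min(s,\varepsilon^{-\kappa/2})\ge\frac{\varepsilon^2}8.
\end{equation}
Let $G=\{|Z|\le\varepsilon/12\}$ and $m=\Pr(G)=(\varepsilon/12)^\kappa$. Then $m\ell^2\le1$, and $m\le1/2$ if $c_0$ is small.

Arrange covariates in $k$ groups. Each group has $kq^2$ clusters, each cluster has $\ell$ rows, and each row has $\ell q$ covariates. This uses $k^2\ell^2q^3\le p-1$ covariates. Their law given $Z$ is as follows.
\begin{itemize}
\item Outside $G$, they are independent fair signs.
\item On $G$, all the covariates in a cluster equal one common fair sign, and different clusters are independent.
\end{itemize}
The matrix $\Mean(XX^T)$ is block diagonal. The block of a cluster is $(1-m)I+m\mathbf1\mathbf1^T$, of size $\ell^2q$. All eigenvalues therefore lie in $[\kappa/3,1+q]$.

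\medskip
\textit{Step 2: the outcomes.} Draw a random set $S$ by choosing one cluster in each group, and then one covariate in each row of each chosen cluster. All choices are uniform and independent. Then $|S|=k\ell\le s-1$. Define
\[
\theta_S=a\sum_{j\in S}X_j,\qquad f_S=Z/2+\theta_S,
\]
so that $|f_S|\le1$. Under $Q_S$, the potential outcome $Y(1)$ takes values $\pm1$ and has conditional mean $f_S$ given $X$. The outcome $Y(0)$ is an independent fair sign, and $A$ is an independent fair coin. Define $Q_0$ in the same way with contrast $Z/2$. We allow the statistician to see both potential outcomes, which can only reduce the minimax risk.

We can write $\theta_S=I_G\theta^{\rm in}+I_{G^c}\theta^{\rm out}$, with $\theta^{\rm in}$ and $\theta^{\rm out}$ independent of $Z$. Applying \eqref{smallball} to each gives $\Pr(|f_S|\le t)\le4t^\kappa$. Thus $Q_0$ and all the $Q_S$ define members of $\mathcal P$, with $h_0=0$, $\alpha_0=0$ and a common law of $X$.

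The variable $\theta^{\rm in}$ is $a\ell$ times a sum of $k$ independent fair signs. It has variance $\tau^2$ and fourth moment at most $3\tau^4$. By H\"older's inequality and symmetry, $\Mean(\theta^{\rm in})_+\ge\tau/(2\sqrt3)$. On $G$, \eqref{tau} gives $|Z|/2\le\tau/8$. Since $(z+\theta)_+-z_+\ge\theta_+-|z|$,
\begin{equation}\label{gain}
\Mean[I_G\{(f_S)_+-(Z/2)_+\}]\ge m\tau\left(\frac1{2\sqrt3}-\frac18\right)\ge\frac{m\tau}8.
\end{equation}
Note that $m\tau\ge c\varepsilon^{1+\kappa}$.

\medskip
\textit{Step 3: the second moment.} Let $\Lambda_S=dQ_S^n/dQ_0^n$, and let $\Mean_0$ denote expectation under $Q_0^n$. Let $S'$ be an independent copy of $S$, and let $T$ be the number of groups in which $S$ and $S'$ choose the same cluster. The conditional mean of $\theta_S\theta_{S'}$ given $Z$ is $a^2|S\cap S'|$ outside $G$, and $a^2\ell^2T$ on $G$. Summing over $Y(1)=\pm1$ and using $m\ell^2\le1$, we find
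\[
\Mean_0(\Lambda_S\Lambda_{S'})=\left(1+\Mean\frac{\theta_S\theta_{S'}}{1-Z^2/4}\right)^n
\le\exp\left\{\frac43na^2(|S\cap S'|+T)\right\}=q^{|S\cap S'|+T}.
\]
The groups are independent. In each, the clusters agree with probability $1/(kq^2)$. Given that they agree, the choices in the $\ell$ rows agree independently, each with probability $1/(\ell q)$. Hence
\[
\Mean_{S,S'}\,q^{|S\cap S'|+T}\le\left\{1+\frac{q}{kq^2}\left(1+\frac1\ell\right)^\ell\right\}^k\le\exp(3/q).
\]
If $T=0$, then $S\cap S'$ is empty and $\Mean_0(\Lambda_S\Lambda_{S'})=1$. Since $\Pr(T=0)\ge1-q^{-2}$,
\begin{equation}\label{second}
\Mean_{S,S'}\{\Mean_0(\Lambda_S\Lambda_{S'})I(T>0)\}\le\exp(3/q)-1+q^{-2}\le\frac1{256}.
\end{equation}
In particular, the $\chi^2$ divergence of the mixture $\Mean_SQ_S^n$ from $Q_0^n$ is at most $1/256$, and their total variation distance is at most $1/32$.

\medskip
\textit{Step 4: the regret.} For functions of $X$, write $\langle g_1,g_2\rangle=P(I_Gg_1g_2)$. Let $\tilde d$ be any estimated regime, with any auxiliary randomization included in the data. Pointwise, $(f_S)_+-\tilde df_S\ge0$ and $\tilde dZ/2\le(Z/2)_+$. By \eqref{gain}, the regret of $\tilde d$ under $Q_S$ is thus at least
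\[
P[I_G\{(f_S)_+-\tilde df_S\}]\ge m\tau/8-\langle\tilde d,\theta_S\rangle.
\]
We have $\langle\tilde d,\tilde d\rangle\le m$ and $0\le\langle\theta_S,\theta_{S'}\rangle\le m\tau^2I(T>0)$. The Cauchy--Schwarz inequality and \eqref{second} give
\begin{align*}
\Mean_S\Mean_0\{\Lambda_S\langle\tilde d,\theta_S\rangle\}
&=\Mean_0\langle\tilde d,\Mean_S(\Lambda_S\theta_S)\rangle\\
&\le\sqrt m\left[\Mean_{S,S'}\{\Mean_0(\Lambda_S\Lambda_{S'})\langle\theta_S,\theta_{S'}\rangle\}\right]^{1/2}\le\frac{m\tau}{16}.
\end{align*}
The expected regret, averaged over $S$, is therefore at least $m\tau/16$. This proves \eqref{lowregret}.

\medskip
\textit{Step 5: the value.} We use the usual testing argument. Suppose that every component of a mixture has optimal value at least $D$ above that of a null distribution, and that the total variation distance between the mixture and the null is at most $1/2$. Thresholding an estimator at $D/2$ above the null value gives a test whose two error probabilities sum to at least $1/2$. Under one of the distributions involved, the estimator therefore errs by at least $D/2$ with probability at least $1/4$. It suffices to find such a pair for each of the three terms in \eqref{lowvalue}.

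Consider first $\varepsilon_n^{1+\kappa}$. Outside $G$, Jensen's inequality gives $\Mean\{(f_S)_+|Z\}\ge(Z/2)_+$. By \eqref{gain}, the optimal value under $Q_S$ exceeds that under $Q_0$ by at least $m\tau/8$. Step 3 supplies the total variation bound.

For the other two terms we return to the data $(X,A,Y)$. Let all covariates except $Z$ be independent fair signs, let $Y\in\{-1,1\}$, and put $\tilde A=2A-1$. Under the null, $\pi\equiv1/2$ and $\Mean(Y|X,A)=\tilde AZ/4$. Adding $1/(8\sqrt n)$ to this conditional mean raises the value by the same amount. The resulting $\chi^2$ divergence for $n$ observations is at most $\exp(1/60)-1$. This gives the term $n^{-1/2}$.

Finally, form $S$ by choosing one covariate uniformly from each of $s_\alpha$ disjoint sets of $s_\alpha q^2$ signs. Put
\[
W_S=a\sum_{j\in S}X_j,\qquad t_S=\tanh(W_S/2),\qquad \bar t=\Mean t_S^2.
\]
Since $|W_S|\le1/2$, we have $|W_S|/3\le|t_S|\le1/4$ and $\bar t\ge s_\alpha a^2/9$. Under the alternative indexed by $S$, let the logit of $\pi$ be $W_S$, and let
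\[
\Mean(Y|X,A)=\frac Z4\{(1+\bar t)\tilde A-t_S\}.
\]
The contrast is $(1+\bar t)Z/2$, and the distribution belongs to $\mathcal P$. Its optimal value is $(1+\bar t)\Mean|Z|/4$, which exceeds the null value by at least $cs_\alpha L/n$. The likelihood ratio for one observation is $1+F(W_S)$, where
\[
F(W_S)=\frac{\tilde At_S+YZ\bar t\,t_S/4-Y\tilde AZ(t_S^2-\bar t)/4}{1+Y\tilde AZ/4}.
\]
Under the null, the signs are independent of $(Z,A,Y)$. For fixed $(Z,A,Y)$, the function $F$ is $1$-Lipschitz on $[-1/2,1/2]$, and $F(W_S)$ has mean zero. Given also the signs in $S\cap S'$, the variables $F(W_S)$ and $F(W_{S'})$ are independent and have the same mean. That mean is a $1$-Lipschitz function of $a\sum_{j\in S\cap S'}X_j$, so its variance is at most $a^2|S\cap S'|$. Hence
\[
0\le\Mean\{F(W_S)F(W_{S'})\}\le a^2|S\cap S'|.
\]
The $\chi^2$ divergence of the mixture from the null is therefore at most
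\[
\Mean_{S,S'}\,q^{|S\cap S'|}-1\le\left(1+\frac1{s_\alpha q}\right)^{s_\alpha}-1\le\exp(1/q)-1.
\]
This gives the term $s_\alpha L/n$ and completes the proof of the theorem. \qed

\medskip
\textit{Proof of Corollary \ref{corothreshold}.} In the first case, $\max(s_\alpha,s_\beta)^2L\log n\le\max(s_\alpha,s_\beta)^2L^2=o(n)$ and $\varepsilon_n^2\le r_n^{4/5}=o(n^{-1/2})$. So Theorem \ref{thmvalue}(b) applies.

For the converse, replace each sparsity by its minimum with $\lfloor(c_0n/L)^{1/2}\rfloor$. This shrinks $\mathcal P$ and preserves the assumed divergence. If $s_\beta L/n^{3/8}\to\infty$, then $\sqrt n\,r_n^{4/5}\to\infty$. Also $s_\beta^2L/\sqrt n=(s_\beta L)^2/(L\sqrt n)\to\infty$, because $L=O(n^{1/4})$. In either case the rate in \eqref{lowvalue}, multiplied by $\sqrt n$, tends to infinity. \qed

\medskip
\textit{Proof of Corollary \ref{corobandit}.} The history before patient $i$ can be simulated from the covariates and both potential outcomes of the first $i-1$ patients. The rule applied to patient $i$ is thus an estimated regime of the kind considered in Step 4. Its expected regret, averaged over $S$, is at least $c\varepsilon_n^2$. Summing over $i$ gives $cn\varepsilon_n^2$, which is the stated bound. \qed

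\section{Proof of Proposition \ref{proplasso}}

Let $X_1=Z$ be as in Appendix \ref{applower}. Put
\[
s=s_\beta-1,\qquad a=\sqrt{L/n},\qquad u=\min\{(sa^2)^{1/(2+\kappa)},sa\},\qquad G=\{|Z|\le u\}.
\]
For small $c_0$, we have $sa\le1/2$ and $m=\Pr(G)=u^\kappa\le1/2$. On $G$, set $X_2=\dots=X_{s+1}=u/(sa)\le1$. Outside $G$, let these covariates be independent fair signs. The remaining covariates are always independent fair signs.

Let $f_0=Z/2+a\sum_{j=2}^{s+1}X_j$. Let $A$ be an independent fair coin, and let $Y=\pm1$ have conditional mean $Af_0$. The eigenvalue and margin conditions follow as in Steps 1 and 2 of Appendix \ref{applower}, so this distribution is in $\mathcal P$. For every $j\ge2$,
\[
\Mean(X_jZ)=0,\qquad0\le\Mean(X_jf_0)\le a+\frac{u^{2+\kappa}}{sa}\le2a.
\]

Write $\PP_n$ for the average over the whole sample. Let $\check z$ minimize the penalized loss among vectors of the form $(z,0,\dots,0)^T$. Then $|\check z|\le4/\PP_nZ^2$. At this vector, the $j$th partial derivative of the unpenalized loss is
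\[
-2\PP_n[(A-1/2)X_j\{Y-\Phi(X)\}]+\frac{\check z}2\PP_n(X_jZ).
\]
For $j\ge2$, the first term has mean $-\Mean(X_jf_0)/2\in[-a,0]$. By Hoeffding's inequality there is an event of probability at least $1-1/n$, not depending on $\lambda$, on which $\PP_nZ^2\ge\kappa/6$ and all these derivatives are strictly smaller than $Ca$ in absolute value.

If $\lambda\ge Ca$, the vector $(\check z,0,\dots,0)^T$ then satisfies the optimality conditions, with strict inequality in every coordinate $j\ge2$. By convexity, every minimizer vanishes in these coordinates. The fitted regime is thus $I(\check\beta_1Z>0)$, which withholds treatment on at least half of $G$. On $G$ we have $f_0=Z/2+u\ge u/2$. The regret is at least $mu/4=u^{1+\kappa}/4$, as required. \qed

\begin{thebibliography}{99}

\bibitem[Abe and Long(1999)]{abe1999}
Abe, N. and Long, P. M. (1999). Associative reinforcement learning using linear probabilistic concepts. In \textit{International Conference on Machine Learning}.

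\bibitem[Abramovich and Grinshtein(2019)]{abramovich2019}
Abramovich, F. and Grinshtein, V. (2019). High-dimensional classification by sparse logistic regression. \textit{IEEE Transactions on Information Theory} \textbf{65}, 3068--3079.

\bibitem[Audibert and Tsybakov(2007)]{audibert2007}
Audibert, J.-Y. and Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. \textit{Annals of Statistics} \textbf{35}, 608--633.

\bibitem[Balcan et~al.(2007)]{balcan2007}
Balcan, M.-F., Broder, A. and Zhang, T. (2007). Margin based active learning. In \textit{Conference on Learning Theory}.

\bibitem[Bastani and Bayati(2020)]{bastani2020}
Bastani, H. and Bayati, M. (2020). Online decision making with high-dimensional covariates. \textit{Operations Research} \textbf{68}, 276--294.

\bibitem[Bradic et~al.(2019)]{bradic2019}
Bradic, J., Chernozhukov, V., Newey, W. K. and Zhu, Y. (2019). Minimax semiparametric learning with approximate sparsity. arXiv:1912.12213.

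\bibitem[B\"uhlmann and van de Geer(2011)]{buhlmann2011}
B\"uhlmann, P. and van de Geer, S. (2011). \textit{Statistics for High-Dimensional Data}. Springer.

\bibitem[Cai and Guo(2017)]{cai2017}
Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. \textit{Annals of Statistics} \textbf{45}, 615--646.

\bibitem[Foster and Krishnamurthy(2021)]{foster2021}
Foster, D. J. and Krishnamurthy, A. (2021). Efficient first-order contextual bandits: prediction, allocation, and triangular discrimination. In \textit{Advances in Neural Information Processing Systems}.

\bibitem[Gu(2026)]{gu2026}
Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.

\bibitem[Ingster et~al.(2010)]{ingster2010}
Ingster, Y. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression. \textit{Electronic Journal of Statistics} \textbf{4}, 1476--1526.

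\bibitem[Lu et~al.(2013)]{lu2013}
Lu, W., Zhang, H. H. and Zeng, D. (2013). Variable selection for optimal treatment decision. \textit{Statistical Methods in Medical Research} \textbf{22}, 493--504.

\bibitem[Luedtke and van der Laan(2016)]{luedtke2016}
Luedtke, A. R. and van der Laan, M. J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. \textit{Annals of Statistics} \textbf{44}, 713--742.

\bibitem[Qian and Murphy(2011)]{qian2011}
Qian, M. and Murphy, S. A. (2011). Performance guarantees for individualized treatment rules. \textit{Annals of Statistics} \textbf{39}, 1180--1210.

\bibitem[Shi et~al.(2018)]{shi2018}
Shi, C., Fan, A., Song, R. and Lu, W. (2018). High-dimensional A-learning for optimal dynamic treatment regimes. \textit{Annals of Statistics} \textbf{46}, 925--957.

\bibitem[Shi et~al.(2020)]{shi2020}
Shi, C., Lu, W. and Song, R. (2020). Breaking the curse of nonregularity with subagging: inference of the mean outcome under optimal treatment regimes. \textit{Journal of Machine Learning Research} \textbf{21}.

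\bibitem[Shi et~al.(2016)]{shi2016}
Shi, C., Song, R. and Lu, W. (2016). Robust learning for optimal treatment decision with NP-dimensionality. \textit{Electronic Journal of Statistics} \textbf{10}, 2894--2921.

\bibitem[Wang and Shah(2024)]{wang2024}
Wang, Y. and Shah, R. D. (2024). Debiased inverse propensity score weighting for estimation of average treatment effects with high-dimensional confounders. \textit{Annals of Statistics} \textbf{52}. arXiv:2011.08661.

\bibitem[Zhang(2018)]{zhang2018}
Zhang, C. (2018). Efficient active learning of sparse halfspaces. In \textit{Conference on Learning Theory}.

\end{thebibliography}

\end{document}
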